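# The Best Switching Rate for Overdamped Time Coordination of UAVs over Digraphs Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast $n$ UAVs can be coordinated by switching among prescribed, jointly connected digraphs. The controller is that of Kang et al., with gains satisfying $b^2\ge4ad$, where $d$ is the largest in-degree. If every digraph has at most $k$ links, with $k\ge2$ fixed, the optimal convergence rate of the worst family is $(a/b)k^{-n}$ up to a polynomial factor. On another family, a slow periodic law attains a rate of order at least $a/(bn)$, while every averaged design, and the rate stated by Kang et al., is $O((a/b)k^{-n})$. Approximating the optimal rate within a factor $\exp(n^{1-\varepsilon})$ is PSPACE-hard for every $\varepsilon\in(0,1)$. This holds for families with at most three links per digraph, and also for families of only two digraphs.

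## I. INTRODUCTION

Cooperative missions often require several UAVs to advance along their trajectories in step. A standard solution gives each vehicle a virtual time and runs a second-order consensus protocol on these variables [2]. Kang, Yoon, Cichella, Hovakimyan and Voulgaris [1] proposed to treat the network as a control input. They switch among sparse digraphs whose union contains a spanning tree. Their law and its stated rate come from a Lyapunov equation for the sum of the Laplacians. Later work [3] covers all signals that are connected in an integral sense, with a guaranteed rate of order $n^{-\Omega(n)}$. Neither paper compares its rate with that of the best law.

Optimal switching among first-order consensus protocols was studied in [4] by variational methods, with explicit results for two and three agents. Switching is known to be able to outperform every convex combination of positive systems [5], as in Parrondo's games [6].

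Several neighboring problems have known complexity. In discrete time, deciding whether every switching sequence yields consensus is NP-hard [7], whereas deciding whether some sequence does takes polynomial time [8]. Hardness is also known for growth rates of general matrix products [9], continuous-time stability under arbitrary switching [10], unobserved Markov decision processes [11], and synchronization of automata [12], [13]. These results do not cover the design problem of [1]. There the matrices are unweighted Laplacians, dwell times are arbitrary real numbers, and a convergent law always exists.

This paper makes three contributions, all for gains with $b^2\ge4ad$. 1) For fixed $k\ge2$, the best rate that can be guaranteed with $k$ links per digraph is determined up to a polynomial factor. 2) An explicit family shows that the rate stated in [1] can be improved by a factor of order $k^n/n$. 3) Unless P = PSPACE, no polynomial-time design method can always certify a rate within a factor $\exp(n^{1-\varepsilon})$ of the optimum, even with three links per digraph or with two digraphs. For three links and fixed gains, averaging is within a factor $\exp(O(n))$, so the power of $n$ is essentially optimal.

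Section II collects the published facts that are used. Sections III and IV describe the model and the problem. Section V contains the results and proofs, Section VI evaluates an example, and Section VII concludes.

## II. PRELIMINARIES

### A. Graph Theory

A link $(u,v)$ means that UAV $u$ receives from UAV $v$. We write it as an arrow $u\to v$. Arrows thus point against the information flow, in the direction taken by the random walks below. The in-degree of $u$ is the number of UAVs from which it receives. The Laplacian is given by $(Lx)_u=\sum_{u\to v}(x_u-x_v)$. A digraph contains a directed spanning tree if some node can be reached from every node along arrows.

**Fact 1** (Dmitriev and Dynkin; see [14])**.** Every eigenvalue $\eta$ of an $n\times n$ Laplacian with nonnegative weights, $n\ge2$, satisfies $\operatorname{Re}\eta\ge|\eta|\sin(\pi/n)\ge2|\eta|/n$.

We also use Bernstein's inequality for a Poisson or binomial variable $X$:
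$$\Pr(|X-\mathbb EX|\ge y)\le2\exp\Big(-\frac{y^2}{2(\mathbb EX+y)}\Big).\tag{1}$$

### B. Constraint Logic

An *AND/OR constraint graph* is a cubic graph in which the edge weights at each vertex are $1,1,2$ or $2,2,2$. An orientation is *legal* if every vertex has incoming weight at least $2$.

**Fact 2** (Hearn and Demaine [15])**.** Given a legal orientation and an edge, it is PSPACE-complete to decide whether that edge can be reversed by a sequence of single-edge reversals through legal orientations.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

UAV $u$ follows the point $p_{d,u}(\gamma_u(t))$ of its planned trajectory. In [1], the virtual times obey
$$\ddot\gamma=-b(\dot\gamma-\dot\gamma_d1_n)-aL_{\sigma(t)}\gamma-\bar\alpha(e_{PF}).$$
Here $a,b>0$ are gains, $\dot\gamma_d$ is the desired pace, $\sigma$ is the switching signal, and $\bar\alpha$ is generated by the path-following errors.

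The convergence rate concerns the unforced system, in which $e_{PF}=0$ and $\dot\gamma_d$ is constant. With $x=\gamma-\dot\gamma_dt1_n$, this system is
$$\ddot x+b\dot x+aL_{\sigma(t)}x=0.\tag{2}$$
The coordination error is $\xi_{TC}=(Qx,\dot x)$, where the rows of $Q$ form an orthonormal basis of $1_n^\perp$.

Given Laplacians $L_1,\dots,L_m$, let $\bar L_\cup=Q(\sum_iL_i)Q^\top$, and let $P$ solve $\bar L_\cup^\top P+P\bar L_\cup=mI$. The rate stated in [1, Theorem 1] satisfies
$$\lambda_{TC}\le\frac a{6b}\frac\mu{k_\phi^2},\qquad \mu<\frac1{\lambda_{\max}(P)},\qquad k_\phi^2=\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}.\tag{3}$$

## IV. PROBLEM FORMULATION: OPTIMAL SWITCHING

**Assumption 1.** The digraphs $\mathcal D_1,\dots,\mathcal D_m$ are unweighted, and their union contains a directed spanning tree. Signals are piecewise constant, with finitely many switches in bounded time.

**Assumption 2.** The gains satisfy $b^2\ge4ad$, where $d$ is the largest in-degree in any $\mathcal D_i$.

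Define
$$\lambda(\sigma)=\inf_{\xi_{TC}(0)\ne0}\ \liminf_{t\to\infty}-\frac1t\ln\|\xi_{TC}(t)\|,\qquad\lambda^*=\sup_\sigma\lambda(\sigma).$$
For a probability vector $\theta$, put $L_\theta=\sum_i\theta_iL_i$. The *averaged rate* $\lambda_{av}$ is the supremum over $\theta$ of the rate of (2) with the constant Laplacian $L_\theta$.

*Problem (Optimal Switching Problem):* Determine how small $\lambda^*$ can be, how far it can exceed $\lambda_{av}$ and $\lambda_{TC}$, and how well it can be approximated in polynomial time.

## V. MAIN RESULT

Assumptions 1 and 2 are in force throughout.

### A. A Random-Walk Representation

Put $h=4a/b^2$ and $z=x+(2/b)\dot x$. Then (2) becomes
$$\frac d{dt}\begin{bmatrix}x\\z\end{bmatrix}=\frac b2(B_\sigma-I)\begin{bmatrix}x\\z\end{bmatrix},\qquad B_i=\begin{bmatrix}0&I\\I-hL_i&0\end{bmatrix}.\tag{4}$$
Each $B_i$ is stochastic. The difference between the largest and smallest entries of $(x,z)$ defines a norm equivalent to $\|\xi_{TC}\|$. In this norm, $\frac b2(B_i-I)$ has norm at most $b$. Hence $\lambda^*\le b$.

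Let $d_i$ be the largest in-degree in $\mathcal D_i$, with $d_i=1$ if there are no links, and let $F_i=I-L_i/d_i$. Then
$$I-hL_i=(1-hd_i)I+hd_iF_i.\tag{5}$$
A *word* $\omega=i_1\cdots i_K$ drives a random walk whose successive transition matrices are $F_{i_1},\dots,F_{i_K}$. We write $F_\omega=F_{i_1}\cdots F_{i_K}$.

Let $t_1>\dots>t_N$ be the points of a Poisson process of intensity $b/2$ on $[0,t]$. Retain each $t_j$ independently with probability $hd_{\sigma(t_j)}$. The word $\omega^x$ lists $\sigma(t_j)$ over the retained points with even $j$, in increasing order of $j$. The word $\omega^z$ does the same for odd $j$. Both words read the signal backward in time. The next lemma is an instance of the classical uniformization method.

**Lemma 1.** *Let $y_j=x(0)$ for even $j$ and $y_j=z(0)$ for odd $j$. Then*
$$x(t)=\mathbb E[F_{\omega^x}y_N],\qquad z(t)=\mathbb E[F_{\omega^z}y_{N+1}].$$
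*The expected length of $\omega^x$ is at most $dat/b$. For each of the two words, an interval of length $\tau$ contributes no letter with probability at most $2e^{-a\tau/b}$.*

*Proof.* By the Peano–Baker series, the transition matrix of (4) is $\mathbb E[B_{\sigma(t_1)}\cdots B_{\sigma(t_N)}]$. Multiplying the blocks and using (5) gives the formulas. The expected length of $\omega^x$ is at most $hd\,\mathbb EN/2=dat/b$.

An interval containing $N'$ points has at least $\lfloor N'/2\rfloor$ points of each parity. Since $1-h\le(1-h/2)^2$ and $h\le1$,
$$\mathbb E(1-h)^{\lfloor N'/2\rfloor}\le2\,\mathbb E(1-h/2)^{N'}=2e^{-a\tau/b}.\qquad\blacksquare$$

A *leader* is a node $r$ that receives in none of the digraphs. It absorbs the walk. A word $i_1\cdots i_\Lambda$ is *homing* if $F_{i_1}^{j_1}\cdots F_{i_\Lambda}^{j_\Lambda}=1_ne_r^\top$ for all positive integers $j_1,\dots,j_\Lambda$.

**Lemma 2.** *Let $r$ be a leader.*

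*a) Let $\sigma$ be $T$-periodic. Suppose that, for each of the two random words on $[0,T]$ and every starting node, the walk ends outside $r$ with probability at most $\delta$. Then $\lambda(\sigma)\ge\min\{b,T^{-1}\ln(1/\delta)\}$.*

*b) If there is a homing word of length $\Lambda$, a periodic law has rate at least $a/(2b\Lambda)$.*

*c) Let $\mathcal S$ be a nonempty set of nodes with $r\notin\mathcal S$, and let $0<p\le1/2$. Suppose that, for every word and every start in $\mathcal S$, the probability of reaching $r$ without being in $\mathcal S$ after any step is at most $p$. Then $\lambda^*\le2dp\,a/b$.*

*Proof.* a) The function $x_r(t)1_n$ solves (2), and its error state decays as $e^{-bt}$. After subtracting it, we have $x_r=z_r=0$. By Lemma 1, each period then multiplies the largest absolute entry of $(x,z)$ by at most $\delta$.

b) Play the word in reverse order, with dwell time $\tau=(2b/a)\ln(2\Lambda)$, and repeat. The walk ends at $r$ if every dwell interval contributes a letter. So a) applies with $T=\Lambda\tau$ and $\delta=2\Lambda e^{-a\tau/b}=e^{-a\tau/(2b)}$.

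c) Let $\psi_K$ be the least probability of ending outside $r$, over starts in $\mathcal S$ and words of length at most $K$. With probability at least $1-p$, the walk either is in $\mathcal S$ after some step or never reaches $r$. The Markov property at the first such step gives $\psi_K\ge(1-p)\psi_{K-1}$. Hence $\psi_K\ge(1-p)^K$.

Take $x(0)=1_n-e_r$ and $\dot x(0)=0$, so that $x_r\equiv0$. For $u\in\mathcal S$ and every signal, Jensen's inequality gives
$$x_u(t)\ge\mathbb E(1-p)^{|\omega^x|}\ge(1-p)^{dat/b}\ge e^{-2dp\,at/b}.\qquad\blacksquare$$

*Remark 1.* Part c) uses one initial state for all signals. The upper bounds on $\lambda^*$ in this paper therefore also hold for laws that use feedback from the true state.

### B. The Range of Attainable Rates

**Lemma 3.** *Suppose that $L_\theta$ has a simple zero eigenvalue, and let $\eta_\theta$ be the least real part of its other eigenvalues. Then*
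$$\lambda^*\ge\lambda_{av}\ge\frac a{2b}\eta_\theta.$$
*Moreover, $\lambda_{TC}\le\lambda_{av}$.*

*Proof.* Fix any weights $\theta$ and cycle through the digraphs with dwell times $\theta_i\tau$. The monodromy matrix of the error system is $I+\tau A_\theta+O(\tau^2)$, where $A_\theta$ is the averaged system matrix. The rate tends to that of $A_\theta$ as $\tau\to0$. Thus $\lambda^*\ge\lambda_{av}$.

Under the hypothesis, the eigenvalues of $A_\theta$ are $-b$ and the roots of $\zeta^2+b\zeta+a\eta=0$, where $\eta\ne0$ is an eigenvalue of $L_\theta$. Each root satisfies $(1+2\zeta/b)^2=1-h\eta$. Also $|1-h\eta|\le1$, because $I-hL_\theta$ is stochastic. Therefore
$$\Big(1+\frac2b\operatorname{Re}\zeta\Big)^2=\frac{|1-h\eta|+1-h\operatorname{Re}\eta}2\le1-\frac h2\operatorname{Re}\eta.$$
This gives $\operatorname{Re}\zeta\le-\frac a{2b}\operatorname{Re}\eta$. The eigenvalue $-b$ satisfies the same bound, since $\operatorname{Re}\eta\le2d$.

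Finally, let $\theta$ be uniform. Evaluating the Lyapunov equation on the eigenvectors of $\bar L_\cup$ gives $1/\lambda_{\max}(P)\le2\eta_\theta$. By (3), $\lambda_{TC}\le a\eta_\theta/(3b)\le\lambda_{av}$. $\blacksquare$

*Remark 2.* If every digraph has at most $n-1$ links, the gain condition of [1] implies Assumption 2. Indeed, the trace gives $\eta_\theta\le1$ for uniform $\theta$, so $\mu<2$. That condition requires $b^2\ge4a\max_i\|L_i\|^2/\mu$, and $\max_i\|L_i\|^2\ge d^2+d\ge2d$.

*Remark 3.* We use (3) only as a benchmark, because the law in [1] is generated from one auxiliary trajectory and need not stabilize the others. For example, take $n=3$, $\mathcal D_1=\{2\to1\}$, $\mathcal D_2=\{3\to1\}$ and auxiliary initial state $\phi_0=Qe_2$. In the notation of [1], $\phi^\top H_1\phi=-2\|\phi\|^2$ for all time, so the law never selects $\mathcal D_2$.

**Theorem 1.** *Let $k\ge2$ and $n\ge k+3$. Consider families with at most $k$ links per digraph, under Assumptions 1 and 2.*

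*a) Every such family satisfies*
$$\lambda^*\ge\lambda_{av}\ge\frac a{2bn^3}\,k^{-(n-1)}.$$

*b) There is such a family, with $d=k$, for which*
$$\lambda^*\le\frac{2a}b\,k^{-(n-k-1)}.$$

*c) There is such a family, with $d=1$, for which*
$$\lambda_{TC}\le\lambda_{av}\le\frac{2a}b\,k^{-(n-2)}\qquad\text{and}\qquad\lambda^*\ge\frac a{4b(n-1)}.$$

*Proof.* a) Fix a spanning tree of the union, with root $r$. For each tree arrow, choose a digraph containing it. Let $L_\theta$ be the mean of these $n-1$ Laplacians, counted with repetition. Let $c_v$ be the total in-degree of $v$ in the chosen digraphs. Then $c_v\ge1$ for $v\ne r$, and $\sum_{v\ne r}c_v\le k(n-1)$. The AM–GM inequality gives $\prod_{v\ne r}c_v\le k^{n-1}$.

Consider the Markov chain with generator $-L_\theta$. At $v\ne r$, it waits a mean time of at most $n-1$. It then takes the tree arrow with probability at least $1/c_v$. From any node, it thus follows the tree all the way to $r$ with probability at least $k^{-(n-1)}$. The mean time until it arrives or deviates is at most $(n-1)^2$. The largest mean hitting time $H$ of $r$ therefore satisfies
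$$H\le(n-1)^2+(1-k^{-(n-1)})H,$$
so $H\le n^2k^{n-1}$.

Let $L_\theta\varphi=\eta\varphi$, with $\eta\ne0$ and $\|\varphi\|_\infty=1$. Dynkin's formula gives $|\varphi_v-\varphi_r|\le|\eta|H$ for all $v$. The stationary mean of $\varphi$ is zero, so $|\varphi_r|\le|\eta|H$ as well. Hence $1\le2|\eta|H$. By Fact 1, $\operatorname{Re}\eta\ge1/(nH)$, and Lemma 3 gives the claim.

b) We use the classical chain that restarts after each failure. The nodes are a set $\mathcal S$ of size $k-1$, the nodes $1,\dots,n-k$, and a leader $r=n-k+1$. One digraph consists of the arrows $s\to1$ for $s\in\mathcal S$. For each $1\le i\le n-k$, another consists of $i\to i+1$ and the arrows $i\to s$ for $s\in\mathcal S$. Whenever the walk leaves $i$, it advances with probability $1/k$. Apply Lemma 2c with $p=k^{-(n-k)}$.

c) Put $R=n-2$. The nodes are $s$, the nodes $1,\dots,R$, and a leader $r=R+1$. Let $\mathcal D_0=\{s\to1\}$. For $1\le i\le R$, let
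$$\mathcal D_i=\{i\to i+1\}\cup\{j\to s:\ 1\le j\le R,\ \ j\equiv i-1,\dots,i-k+1\pmod R\}.\tag{6}$$
Since $R>k$, in-degrees are at most one, and no node both transmits and receives in the same digraph. Each $F_i$ is therefore deterministic and idempotent.

Read the word $0\,1\cdots R$. After letter $i\ge1$, the walk is outside $\{1,\dots,i\}$, so it finishes at $s$ or $r$. A second reading carries $s$ to $r$. This is a homing word of length $2(n-1)$, and Lemma 2b gives the bound on $\lambda^*$.

Now fix $\theta$. The proofs of Lemmas 1 and 2c apply unchanged to the single weighted Laplacian $L_\theta$, with $F=I-L_\theta$ and $d=1$. If $\theta_j=0$ for some $j\ge1$, the walk cannot get from $s$ to $r$. Otherwise, it does so without returning to $s$ with probability at most
$$\prod_{j=1}^R\frac{\theta_j}{\theta_j+\dots+\theta_{j+k-1}}\le\prod_{j=1}^R\frac{\theta_j}{k(\theta_j\cdots\theta_{j+k-1})^{1/k}}=k^{-R},$$
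where indices are cyclic in $\{1,\dots,R\}$. Lemma 2c gives the bound on $\lambda_{av}$. $\blacksquare$

Since $\lambda^*\le b$, parts a) and c) show that, for fixed $k$ and fixed gains, the largest value of $\lambda^*/\lambda_{av}$ is $k^n$ up to a polynomial factor.

*Remark 4.* These exponential effects require directed links. For bidirectional families, the matrix $L_\theta$ in part a) dominates $1/(n-1)$ times the Laplacian of a tree. A tree has algebraic connectivity at least $4/n^2$ [17], so $\lambda_{av}\ge2a/(bn^3)$.

### C. Hardness of Approximation

A *puzzle* consists of pieces, each with its own finite set of cells and an initial cell. A *move* takes a piece from one of its cells to another. It is legal if certain cells of other pieces, called its *guards*, are vacant. Each piece is of one of two kinds:

- Every move of a *light* piece has at most one guard.
- Every move of a *heavy* piece has at most two guards, all of which are cells of light pieces.

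The puzzle is *solvable* if legal moves can vacate a specified cell $c^*$.

**Lemma 4.** *Solvability is PSPACE-hard. It is NP-hard for puzzles in which every piece can move at most once.*

*Proof.* Take an instance of Fact 2. Each edge is a light piece whose cells are its two orientations. At each vertex, the sets of incident edges with total weight exactly $2$ partition those edges, and each set has at most two elements. These sets are the cells of a heavy piece, which starts on a set of incoming edges.

A vertex piece may move to any other of its sets, guarded by the outward orientations of the edges in that set. An edge may be turned away from a vertex, guarded by the unique cell of that vertex that contains the edge.

Each vertex piece always stands on a set of incoming edges, so the orientation stays legal. Conversely, any legal reversal can be made after moving the affected vertex piece, if necessary, to a set that remains incoming. Let $c^*$ be the initial orientation of the specified edge.

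For the second claim, we reduce from satisfiability, using an encoding of the kind in [16]. Every piece has two cells and can only move from *off* to *on*.

- Each literal is a light piece, guarded by the *on* cell of its complement.
- Each clause is a light piece with one move for each of its literals, guarded by that literal's *off* cell.
- For the $j$th clause, a heavy piece $X_j$ is guarded by the *off* cells of that clause and, if $j>1$, of $Y_{j-1}$.
- A light piece $Y_j$ is guarded by the *off* cell of $X_j$.

The last $Y_j$ can leave its *off* cell exactly when the formula is satisfiable. $\blacksquare$

We now turn a puzzle into a network *stage*. Add immobile light pieces until there are $W-2$ pieces, where $W\ge4$ is a power of two. Take a complete binary tree with internal nodes $1,\dots,W-1$, in which $j$ has children $2j$ and $2j+1$. Identify its leaves, in increasing order, with:

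1. two flags $f$ and $g$;
2. the initial cells of the light pieces;
3. the initial cells of the heavy pieces.

The nodes of the stage are the tree nodes and the remaining cells. Its *entry* is node $1$. Outside the stage there are an *exit* $o$ and a *restart node* $s$.

Each row of Table I defines digraphs. A guard $v$ stands for the additional arrow $v\to s$. Every digraph has at most three links and in-degrees at most two.

**TABLE I.** The digraphs of a stage.

| Type | Arrows | Guards |
|---|---|---|
| Split, $1\le j<W$ | $j\to2j,\ \ j\to2j+1$ | $j-1$, if $j>1$ |
| Open | $f\to o$ | $W-1$ |
| Light move from $u$ to $v$ | $u\to v$ | its puzzle guard, if any, and $f$ |
| Heavy move from $u$ to $v$ | $u\to v$ | its puzzle guards |
| Accept | $g\to o$ | $f$ and $c^*$ |
| Leave, for each cell $u$ | $u\to o$ | $g$ |
| Clear, for each stage node $u$ | none | $u$ |

The distribution of a single walk will represent the positions of all the pieces at once.

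**Lemma 5.** *Start the walk at the entry, and stop it at $o$ or $s$.*

*a) If the puzzle has a solution with $\ell$ moves, a word of length $2W-1+\ell$ takes the walk to $o$ with probability one. This remains true if any letters are repeated consecutively.*

*b) If the puzzle is unsolvable, every word takes the walk to $o$ with probability at most $1-1/(2W)$.*

*Proof.* Call a stage node *occupied* if it has positive probability.

a) Apply the splits in increasing order. This puts mass $1/W$ on each leaf. Then apply Open, the solution, Accept, and one Leave for each piece. No letter is applied while one of its guards is occupied. After each letter, no occupied node has an arrow in that digraph, so repetition has no effect.

b) Call a letter a *violation* if one of its guards is occupied when it is applied. Before the first violation, a letter does nothing, splits the mass of an internal node in half, or moves the entire mass of one node. Every occupied node therefore has mass at least $1/W$. Since $d_i\le2$, the first violation sends mass at least $1/(2W)$ to $s$. This proves the bound for words with a violation.

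Suppose that there is no violation and that more than $1-1/W$ of the mass reaches $o$. Then the stage ends empty, so $g$ was filled and later emptied by Accept. We show that the puzzle is solvable.

After splits $1,\dots,j-1$ have acted, the occupied internal nodes are $j,\dots,\min\{2j-1,W-1\}$. Only $j$ can then be split without a violation. By induction, the splits act in increasing order, and so the leaves are filled in increasing order.

The flags are filled first, at a time when node $W-1$ is occupied. Thus $f$ remains occupied until all pieces have been delivered, and no light piece moves before then. A heavy piece may move earlier, but by the time it is present, all light pieces are present too. No piece leaves while $g$ is occupied.

Regard undelivered pieces as standing on their initial cells. By the preceding paragraph, every move made before Accept acts is legal in the puzzle. When Accept acts, $f$ is vacant, so all pieces are present, and $c^*$ is vacant. The puzzle has been solved. $\blacksquare$

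**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and gains with $b^2\ge8a$. Consider jointly connected families on $n$ nodes with in-degrees at most two, restricted in either one of the following ways:*

*(i) every digraph has at most three links;*

*(ii) the family consists of two digraphs.*

*In each case, the following hold.*

*a) It is NP-hard to distinguish $\lambda^*\ge\dfrac a{12bn}$ from $\lambda^*\le\dfrac ab\exp(-n^{1-\varepsilon})$.*

*b) It is PSPACE-hard to distinguish $\lambda^*\ge\dfrac ab\exp(-n^\varepsilon)$ from $\lambda^*\le\dfrac ab\exp(-n^{1-\varepsilon})$.*

*The families produced by the reductions do not depend on the gains.*

*Proof.* Given a puzzle, let $\nu$ be one plus the total number of nodes and digraphs of its stage. It is polynomial in the size of the puzzle. By adding immobile pieces, we may assume that $\nu$ exceeds any prescribed constant. Put
$$\beta=\lceil8/\varepsilon\rceil,\qquad q=\nu^\beta,\qquad p=e^{-q/(2\nu)}.$$
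If the puzzle is solvable, let $\ell$ be the length of a shortest solution. A configuration is a set of cells, so $\ell\le2^\nu$.

For each of (i) and (ii), we construct in polynomial time a family with $q\le n\le q\nu^6$ such that
$$\frac ba\lambda^*\ge\frac1{12n\max\{1,\ell/W\}}\quad\text{if the puzzle is solvable},\tag{7}$$
$$\frac ba\lambda^*\le4p\quad\text{if it is not}.\tag{8}$$

*Step 1: three links.* Connect $q$ copies of the stage in series. The exit of each copy is the entry of the next, and the last exit is a leader $r$. All copies share the node $s$, and each has its own digraphs. Add a digraph Start, whose only arrow goes from $s$ to the first entry. Let $n_0$ be the number of nodes. Then
$$q(2W-1)\le n_0\le q\nu+2.$$
Every stage node has an arrow to $s$, and a path leads from $s$ to $r$ through the flags $f$. Thus Assumption 1 holds whether or not the puzzle is solvable.

Suppose that the puzzle is unsolvable, and fix any word. To go from $s$ to $r$ without returning, the walk must cross every stage. Condition on the step at which it enters a stage, and apply Lemma 5b to the rest of the word. The probability of crossing all stages is at most $(1-1/(2W))^q\le p$. Lemma 2c with $\mathcal S=\{s\}$ gives (8).

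Suppose that the puzzle is solvable. Apply all Clear letters, then Start, then the word of Lemma 5a in each stage in turn. The result is a homing word of length
$$\Lambda\le2n_0+q\ell\le3n_0\max\{1,\ell/W\}.\tag{9}$$
Lemma 2b gives (7).

*Step 2: two digraphs.* We encode the choice of a letter by a dwell time. Group corresponding digraphs of the $q$ copies into classes, with Start in a class of its own. There are $M\le\nu$ classes. Let $\hat F_j$ be the transition matrix that applies class $j$ in all copies at once. Each of its rows is either a point mass or uniform on two nodes.

The crossing bound of Step 1 also holds for words in the $\hat F_j$, because a walk inside a stage sees only that stage's transitions. The homing word, read as a sequence of classes, still takes every node to $r$. Indeed, once mass begins to leave a stage, the remaining letters of that stage's word do not act on an entry.

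Put $w=M\nu^2$. The new network has a leader $r^*$ and nodes $(u,c)$, where $u$ is an old node and $c\in\{0,0',1,\dots,Mw\}$ is a counter. Thus $n=n_0(Mw+2)+1\le q\nu^6$. The two digraphs are as follows.

- *Count* has the arrows $(u,c)\to(u,c+1)$ for $u\ne r$ and $c\ne Mw$, where $0'+1=1$. It also has all arrows $(r,c)\to r^*$.
- *Execute* has two arrows from each $(u,c)$ with $u\ne r$ and $c\ge1$. If row $u$ of $\hat F_{\lceil c/w\rceil}$ is a point mass at $v$, they lead to $(v,0)$ and $(v,0')$. If it is uniform on $v,v'$, they lead to $(v,0)$ and $(v',0)$.

From a zero counter, any old arrow can be followed by counting and then executing. So $r^*$ can be reached from every node, and Assumption 1 holds.

Identify $0$ with $0'$. Until its first coordinate reaches $r$, the walk's counter is a deterministic function of its initial value and the word. This uses the fact that all receivers in Execute have the same in-degree. The first coordinate is therefore driven by a fixed word in the $\hat F_j$. For an unsolvable puzzle, Lemma 2c with $\mathcal S$ equal to the set of all nodes $(s,c)$ gives (8).

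For a solvable puzzle, we list one period in the order in which the walk reads it, which is backward in time.

1. Use Execute for time $wb/a$.
2. For each letter of the homing word, with class $j$, use Count for time $(j-\frac12)wb/a$, and then Execute for time $wb/a$.
3. Use Count for time $wb/a$.

The walk ends at $r^*$ if each Count interval of class $j$ contributes more than $(j-1)w$ and at most $jw$ letters, and every other interval contributes at least one.

A Count interval of class $j$ contains a Poisson number $N'$ of points, with mean $(2j-1)w/h$. By (1), we have $|N'-\mathbb EN'|<w/(4h)$ except with probability at most $2e^{-w/(64M)}$. In that event, the number $J$ of points of the relevant parity satisfies
$$|hJ-(j-\tfrac12)w|\le w/8+1/2\le w/4.$$
Given the points, the number of letters is binomial with mean $hJ$. By (1), it differs from $hJ$ by less than $w/4$, except with probability at most $2e^{-w/(32M)}$. Each of the other intervals fails with probability at most $2e^{-w}$, by Lemma 1.

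The total failure probability is thus at most $(2\Lambda+2)\cdot4e^{-\nu^2/64}$. This is below $1/e$ for large $\nu$, because $\Lambda\le3n_02^\nu$. The period is at most $(2\Lambda+2)Mwb/a$. Lemma 2a gives
$$\frac ba\lambda^*\ge\frac1{4\Lambda Mw}\ge\frac{n_0}{4\Lambda n},$$
and (9) yields (7).

*Step 3: the gaps.* The choice of $\beta$ gives $n^{1-\varepsilon}\le\nu^{\beta-2}$ and $n^\varepsilon\ge\nu^8$. For large $\nu$, the bound (8) is at most $\exp(-n^{1-\varepsilon})$, and the bound (7) is at least $\exp(-n^\varepsilon)$. If every piece moves at most once, then $\ell\le W$, and the bound (7) equals $1/(12n)$. Lemma 4 now gives both claims. $\blacksquare$

*Remark 5.* Applying part b) with a smaller $\varepsilon$ shows that approximating $\lambda^*$ within a factor $\exp(n^{1-\varepsilon})$ is PSPACE-hard for every $\varepsilon\in(0,1)$. Consider any polynomial-time method that returns a law together with a valid guaranteed rate. Unless P = PSPACE, its guarantee misses the optimum by more than this factor on some families. Unless P = NP, its guarantee is at most $(a/b)\exp(-n^{1-\varepsilon})$ on some families with $\lambda^*\ge a/(12bn)$.

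## VI. NUMERICAL EXAMPLE

Take the family (6) with $k=2$, and the gains $a=0.75$ and $b=1.82$ used in [1]. Here $d=1$, so Assumption 2 holds. The slow law repeats $\mathcal D_{n-2},\dots,\mathcal D_1,\mathcal D_0$ with dwell time $(2b/a)\ln(4n-4)$. Table II evaluates the bounds of Theorem 1c. Its entries come from the formulas, not from simulation.

**TABLE II.** Averaging and slow switching with at most two active links.

| $n$ | Dwell time (s) | Upper bound on $\lambda_{av}$ and $\lambda_{TC}$ (1/s) | Lower bound on the slow law's rate (1/s) |
|---|---|---|---|
| 10 | 17.4 | $3.3\times10^{-3}$ | $1.1\times10^{-2}$ |
| 20 | 21.0 | $3.2\times10^{-6}$ | $5.4\times10^{-3}$ |
| 30 | 23.1 | $3.1\times10^{-9}$ | $3.5\times10^{-3}$ |

With thirty UAVs, the slow law converges more than a million times faster than any averaged design.

## VII. CONCLUSION

For gains with $b^2\ge4ad$ and a fixed number $k\ge2$ of links per digraph, averaging attains the best worst-case rate up to a polynomial factor. On individual families, it can lose a factor of order $k^n/n$. With three links per digraph, or with two digraphs, approximating the optimal rate within $\exp(n^{1-\varepsilon})$ is PSPACE-hard. The complexity for two links per digraph, and the behavior for $b^2<4ad$, are not settled here.
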